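# Metric Non-Collapse at Every Stable Point of a Latent World Model, with Optimal Finite-Sample Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Phung and Tran proved that a latent control model trained with a state-supervised metric hinge is co-Lipschitz and uniformly approximately semiconjugate to the dynamics, provided that training nearly reaches a global minimum. We obtain both conclusions without global minimization and without state supervision. Our regularizer is a truncated Riesz potential on chords between observations. If the state has dimension $d$, the latent dimension is at least $2d+1$, and the encoder has a linear skip connection, then every approximate second-order stationary point is bi-Lipschitz with uniform constants. Apart from approximation and fitting errors, its uniform semiconjugacy defect is $O((\log n/n)^{2/m})$, where $m$ is the state–action dimension. This rate is minimax optimal for both the defect and the planning regret, whereas the earlier bound is at best $n^{-1/(2m+4)}$. The theorem fails in latent dimension $2d$, and it fails in every larger dimension if a quadratic hinge replaces the Riesz potential. We also prove the optimal rate for approximate minimizers of the original objective.

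## 1. Introduction

A guarantee for a learned world model should cover the points at which training can stop. Training objectives are nonconvex, and a local method may come to rest at an encoder that gives two distant states the same code. A latent planner cannot tell those states apart, however small the prediction error. We ask whether an objective can exclude all such resting points, and how accurately the latent dynamics can then be learned from $n$ transitions.

Let $s_{t+1}=G(s_t,a_t)$ be a controlled system with observations $x_t=H(s_t)$, state dimension $d$ and state–action dimension $m$. A joint-embedding predictive architecture (JEPA) [2] learns an encoder $\Phi$ with values in $\mathbb R^k$ and a latent transition $F$. Write
$$\psi=\Phi\circ H,\qquad R(s,a)=\psi(G(s,a))-F(\psi(s),a).$$
Worst-case planning guarantees rest on the co-Lipschitz constant and the semiconjugacy defect,
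$$\operatorname{co}(\psi)=\inf_{s\ne s'}\frac{|\psi(s)-\psi(s')|}{|s-s'|},\qquad \eta=\sup_{s,a}|R(s,a)|.$$

Bensoussan, Phung and Tran [1] add a quadratic local–global hinge to the prediction loss. They show that, with high probability, every model within $\varepsilon$ of the global minimum satisfies
$$\operatorname{co}(\psi)\ge c_*,\qquad \eta\lesssim(\beta+\varepsilon_{\rm stat}+\varepsilon)^{1/(m+2)}.\tag{1.1}$$
Here $\beta$ is a squared approximation error, and $\varepsilon_{\rm stat}\gtrsim n^{-1/2}$ grows with model capacity. Their hinge requires state distances and tangent directions. The optimization hypothesis also matters in practice: in their scalar stress test with symmetry-biased initialization, 9 of 12 runs end at a non-injective encoder.

We instead penalize difference quotients of the encoder by a truncation of $|y|^{-p}$, whose Laplacian in $\mathbb R^k$ is $-p(k-p-2)|y|^{-p-2}$. Our argument has two main implications:
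$$\boxed{\begin{array}{c}\text{approximate second-order stationarity}\\ \Downarrow\quad(p+2<k)\\ \text{a bounded negative moment of the difference quotients}\\ \Downarrow\quad(p+2>2d)\\ \text{a pointwise co-Lipschitz bound}\end{array}}$$
An exponent satisfying both conditions exists exactly when $k\ge2d+1$. Once the encoder is co-Lipschitz, an exact smooth latent transition exists, and fitting it is a convex problem.

**What is new.** The principal theorem derives the two certificates of [1] from local optimality conditions, using only observed transitions. Our contributions are:

1. Non-collapse at every stable point, with constants independent of the sample size, the model capacity and the observation dimension.
2. Counterexamples showing that the result fails in latent dimension $2d$ and for less singular penalties.
3. Optimal exponents in the sample size and the training tolerance, both for the new objective and for the objective of [1].
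4. A descent method that reaches a certified model from every initialization.

**Theorem 1.1 (Main theorem, informal form).** *Assume a smooth observable system, lower Ahlfors coverage and $k\ge2d+1$. For all regularization strengths on an explicit half-line and all large $n$, the following holds with probability at least $1-\delta$. Every model that is approximately second-order stationary in its skip connection, and whose transition is fitted to tolerance $\varepsilon$, satisfies*
$$\operatorname{co}(\psi)\ge c_*>0,\qquad \eta\lesssim\Big(\frac{\log(2n/\delta)}n\Big)^{2/m}+(\beta+\varepsilon)^{2/(m+4)}.$$
*The same defect bound holds for approximate global minimizers of the objective of [1]. No learner with a co-Lipschitz encoder has a better worst-case rate in $n$.*

For a pendulum, where $m=3$, the statistical term improves from at best $n^{-1/10}$ to $(\log n/n)^{2/3}$.

Section 2 discusses earlier work. Sections 3–6 introduce the model, the obstructions and the regularizer. Section 7 proves the theorems and their sharpness, and Sections 8–10 treat planning and scope.

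## 2. Relation to repulsive energies, embeddings, landscapes, and sampling estimates

**Repulsive potentials.** The use of a Laplacian to exclude stable equilibria goes back to Earnshaw [3]. Panigrahy, Sachdeva and Zhang [4] apply it to two-layer networks. The closest antecedent of our first implication is the work of Balagué, Carrillo, Laurent and Raoul [5]. They use the singular Laplacian of an interaction potential to bound the dimension of locally minimizing measures from below.

**Embeddings and self-avoidance.** The dimension $2d+1$ and the stability of double points in dimension $2d$ are due to Whitney [9]. In dimension $2d+1$, almost every linear perturbation of a smooth map is an embedding [10]. Such genericity says nothing about the particular points selected by an objective. Broomhead and Kirby [11] use normalized secants to choose projections. Our second implication is a discrete relative of self-repulsion for Riesz energies [12] and of the passage from negative moments to pointwise bounds in elasticity [13].

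**Benign landscapes.** Additional dimensions remove spurious second-order critical points of the complete-graph squared stress [6, 7, 8]. As in [6], we sum the Hessian inequality over a family of directions. Those results concern finitely many points with prescribed distances. Here we need a lower bound on a continuum, in the presence of a prediction loss and an arbitrary nonlinear component of the encoder.

**Sampling estimates.** Lemma 7.4 is an elementary sampling inequality of the type studied in [14]. Bauer, Devroye, Kohler, Krzyżak and Walk [15] established the sup-norm rate for noiseless regression at random points. We adapt these ideas to a learned coordinate system and to planning.

**JEPA theory.** Recent work treats generalization for spectral objectives [16] and identifiability under distributional hypotheses [17, 18]. The closest result is [1], from which we take the setting, the two certificates and the planning transfer.

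## 3. Deterministic controlled systems and coverage

We work directly on the observable factor of [1]. The symbol $|\cdot|$ denotes Euclidean and operator norms, and $\|U\|$ is the Frobenius norm. Balls are closed, and
$$\|g\|_{1,1}=\sup|g|+\sup|Dg|+\operatorname{Lip}(Dg).$$

**Assumption A1 (Smooth observable system).** *The sets $S\subset\mathbb R^d$ and $A\subset\mathbb R^{d_a}$ are compact and convex, with nonempty interior. Put $M=S\times A$ and $m=d+d_a$. For some $B\ge1$ and $c_H>0$, the maps $G:M\to S$ and $H:S\to\mathbb R^{d_x}$ satisfy*
$$\|G\|_{1,1},\ \|H\|_{1,1}\le B,\qquad \operatorname{co}(H)\ge c_H.$$

**Assumption A2 (Coverage).** *The pairs $(s_i,a_i)$, $1\le i\le n$, are independent with law $\mu$. For some $\mu_0>0$, we have $\mu(B_r(y))\ge\mu_0r^m$ for all $y\in M$ and $0<r\le1$.*

These are the corresponding assumptions of [1], with convexity of $A$ added. Remark 7.8 treats nonconvex $A$. The learner sees only the triples $(x_i,a_i,x_i')$, where $x_i=H(s_i)$ and $x_i'=H(G(s_i,a_i))$.

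## 4. Latent world models and chord penalties

Encoders have the form
$$\Phi(x)=\Phi^0(x)+Ux,\qquad U\in\mathbb R^{k\times d_x}.$$
The *trunk* $\Phi^0$ ranges over any class with $\|\Phi^0\circ H\|_{1,1}\le B_\Phi$. The transition ranges over a nonempty convex class $\mathcal F$ of $C^2$ maps $\mathbb R^{k+d_a}\to\mathbb R^k$ with $\|F\|_{1,1}\le B_F$. We take $B_\Phi,B_F\ge1$. The prediction loss is
$$\widehat E(\Phi,F)=\frac1n\sum_{i=1}^n|\Phi(x_i')-F(\Phi(x_i),a_i)|^2.$$

Fix a margin $\kappa>0$ and a scale $\sigma\in(0,1]$, and write $\langle y\rangle=(|y|^2+\sigma^2)^{1/2}$. Let $\mathcal Q$ be a maximal subset of $\{x_1,\dots,x_n\}$ with mutual distances greater than $\sigma^2$. For ordered pairs of distinct points of $\mathcal Q$, define
$$w(x,x')=\frac{|x-x'|^{1-d}}Z,\qquad Y_\Phi(x,x')=\frac{\Phi(x)-\Phi(x')}{|x-x'|},$$
where $Z$ makes $w$ a probability distribution. Given a *profile* $f:\mathbb R^k\to[0,\infty)$, the penalty and the objective are
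$$\widehat N(\Phi)=\mathbb E_w f(Y_\Phi),\qquad J=\widehat E+\lambda\big(\widehat N+\|U\|^2\big).\tag{4.1}$$
Both can be computed without access to states.

A constant is *structural* if it depends only on $S,A,B,c_H,\mu_0,k,\kappa$ and $B_\Phi$. Unless stated otherwise, $c$ and $C$ are positive structural constants that may change from line to line. In particular, they do not depend on $n,d_x,\sigma,\lambda$ or $B_F$.

Call the sample *$\sigma$-fine* if every point of $S$ is within $\sigma^2$ of some $s_i$. The weights are chosen so that one compressed chord, however short, forces a definite mass of compressed chords.

**Lemma 4.1 (Mass of compressed chords).** *There are constants $C_1\ge1$, $C$ and $c$, depending only on $S,B,c_H$, with the following property. Suppose that the sample is $\sigma$-fine and $C_1\sigma\le t\le1$. Then $c\sigma^{-4d}\le Z\le C\sigma^{-4d}$, and every encoder with $\|\psi\|_{1,1}\le\Lambda$, where $\Lambda>0$, satisfies*
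$$w\big\{|Y_\Phi|\le c_H^{-1}\operatorname{co}(\psi)+C\Lambda t\big\}\ge c\,t^{2d}.$$

*Proof.* The set $\Sigma=H^{-1}(\mathcal Q)$ is $\sigma^2/B$-separated and $(1+c_H^{-1})\sigma^2$-dense in $S$. Volume comparison and subdivision into cubes give two counting bounds:

- A ball of radius $r\ge\sigma^2/B$ contains at most $C(r/\sigma^2)^d$ points of $\Sigma$.
- A box in $S$, of any orientation and with all sides at least $C\sigma^2$, contains at least $c\sigma^{-2d}$ times its volume in points of $\Sigma$.

In particular $\#\Sigma\asymp\sigma^{-2d}$ if $C_1$ is large, which gives the lower bound on $Z$. For fixed $\zeta\in\Sigma$, summation over dyadic radii $r\le C$ gives
$$\sum_{\zeta'\ne\zeta}|\zeta-\zeta'|^{1-d}\le C\sum_r r^{1-d}(r/\sigma^2)^d\le C\sigma^{-2d}.$$
Since $H$ is bi-Lipschitz, the upper bound on $Z$ follows.

Choose $s\ne s'$ with $|\psi(s')-\psi(s)|/|s'-s|\le\operatorname{co}(\psi)+\Lambda t$, and put $v=(s'-s)/|s'-s|$. We move this chord into the interior without changing its direction. Fix a ball $B_b(s_c)\subset S$, let $D_S=\operatorname{diam}S$, and set
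$$u=(1-t)s+t\big(s_c-\tfrac b2v\big),\qquad L=(1-t)|s'-s|+tb\in[tb,D_S].$$
Then $u+Lv=(1-t)s'+t(s_c+\frac b2v)$. By convexity, the balls of radius $tb/2$ about $u$ and $u+Lv$ lie in $S$.

Let $\Pi$ be a box centered at $0$, with half-side $tb/8$ along $v$ and half-sides $tbL/(8D_S\sqrt d)$ in the other $d-1$ directions. Consider the pairs
$$\zeta\in\Sigma\cap B_{tb/4}(u),\qquad \zeta'\in\Sigma\cap(\zeta+Lv+\Pi).$$
Since $\Pi\subset B_{tb/4}(0)$, each box $\zeta+Lv+\Pi$ lies in $S$. Its sides are at least $ct^2\ge cC_1^2\sigma^2$. For large $C_1$, there are therefore at least $c\,t^{2d}L^{d-1}\sigma^{-4d}$ such pairs. Each has $3L/4\le|\zeta'-\zeta|\le5L/4$, so its image under $H$ has weight at least $cL^{1-d}\sigma^{4d}$. Their total weight is at least $ct^{2d}$.

For each pair, $|\zeta-s|+|\zeta'-s'|\le Ct$. The component of $\zeta'-\zeta$ along $v$ is at least $7L/8$, and the orthogonal component is at most $tL$. Its unit direction is thus within $Ct$ of $v$. Apply
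$$\frac{\psi(s')-\psi(s)}{|s'-s|}=\int_0^1D\psi\big(s+\tau(s'-s)\big)v\,d\tau$$
to both chords. Their difference quotients differ by at most $C\Lambda t$. The bound $|H(\zeta')-H(\zeta)|\ge c_H|\zeta'-\zeta|$ completes the proof. ∎

## 5. Geometric obstructions for small latent dimension and weak repulsion

In this section $f(y)=\varphi_\sigma(|y|^2)$, where $\varphi_\sigma\ge0$ is $C^1$. We assume that $f=0$ for $|y|\ge\kappa$ and $f\ge c$ for $|y|\le\kappa/2$. Bounds on the profile are uniform for small $\sigma$, and constants may depend on them.

**Proposition 5.1 (Non-injective local minimizers).** *Let $0\le\gamma<2d$, and assume one of the following:*

*(a) $k=2d$ and $f(y)\le C\langle y\rangle^{-\gamma}$;*

*(b) $k\ge2d$ and $f(y)+|\varphi_\sigma'(|y|^2)|\le C\langle y\rangle^{-\gamma}$.*

*There are a system satisfying A1 and a convex trunk class for which the following holds whenever $0\in\mathcal F$. For all small $\sigma$, all $\sigma$-fine samples and all $\lambda>0$, the objective $J$ has a global minimizer with $\operatorname{co}(\psi)=\kappa$ and a local minimizer whose encoder is not injective.*

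*Proof.* Take $S=[-2,2]^d$, $A=[0,1]$, $H=\mathrm{id}$ and $G\equiv0$. Define
$$\phi(\tau,u)=(\tau^2,\ \tau^3-\tau,\ u,\ \tau u)\in\mathbb R^{2d},\qquad(\tau,u)\in\mathbb R\times\mathbb R^{d-1}.$$
This is an immersion whose only double point is $\phi(e_1)=\phi(-e_1)$. The tangent vectors there, $(\pm2,2,0,0)$ and $(0,0,e,\pm e)$, span $\mathbb R^{2d}$.

Let $\iota:\mathbb R^d\to\mathbb R^{2d}\subset\mathbb R^k$ be the coordinate inclusion. The trunks are
$$\theta\phi+(1-\theta/\Theta)\kappa\iota,\qquad0\le\theta\le\Theta,$$
with $\Theta$ chosen below. Every encoder vanishes at $0$, so $F=0$ gives $\widehat E=0$. It suffices to study $P(\theta,U)=\widehat N+\|U\|^2$. We have $P(0,0)=0$, which gives the global minimizer.

Suppose first that $k=2d$. Let $\theta_0\le\theta\le\Theta$ and $\|U\|\le1$, with $\theta_0$ large. Then $\Phi=\theta(\phi+L)$ with $L$ linear and $|L|\le(\kappa+1)/\theta_0$. By the inverse function theorem, the map
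$$(s,s')\mapsto(\phi+L)(s)-(\phi+L)(s')$$
is uniformly bi-Lipschitz on a fixed small ball about $(e_1,-e_1)$ and has a zero $(s_L,s_L')$ there. Outside this ball and its mirror image, the difference quotients of $\phi$ are bounded below by compactness. The same is then true for $\phi+L$. Hence $\Phi$ is not injective, and
$$|Y_\Phi(s,s')|\ge c\,\theta\operatorname{dist}\big((s,s'),\{(s_L,s_L'),(s_L',s_L)\}\big).$$

Let $\sigma\le1/\Theta$ and $\sigma\le r\le\kappa$. At most $C(r/(\theta\sigma^2))^{2d}$ pairs have $|Y_\Phi|\le r$. Each has length at least $1$, and thus weight at most $C\sigma^{4d}$. Their total weight is at most $C(r/\theta)^{2d}$. Since $\gamma<2d$, dyadic summation gives
$$\mathbb E_w\big[\langle Y_\Phi\rangle^{-\gamma}\mathbf 1_{\{|Y_\Phi|\le\kappa\}}\big]\le C\theta^{-2d},\tag{5.1}$$
with $C$ independent of $\theta_0,\Theta$ and $\sigma$.

At $\theta=\theta_0$, we have $\operatorname{co}(\psi)=0$ and a bound on $\|\psi\|_{1,1}$ independent of $\Theta$. Lemma 4.1, with a small fixed $t$, gives $P(\theta_0,U)\ge c_2$ for all $\|U\|\le1$ and all small $\sigma$. Here $c_2\in(0,1)$ does not depend on $\Theta$ or $\sigma$.

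By (5.1), we can choose $\Theta>\theta_0$ so that $P(\Theta,0)<c_2$. A minimizer of $P$ on the compact set $[\theta_0,\Theta]\times\{\|U\|\le1\}$ then has $\theta>\theta_0$ and $\|U\|<1$. It is a non-injective local minimizer over the whole class.

For $k>2d$ in case (b), split $U$ into its first $2d$ rows $U_1$ and the remaining rows $U_2$. The mean value theorem for $\varphi_\sigma$ and (5.1) give
$$P(\theta,U_1,U_2)\ge P(\theta,U_1,0)+(1-C\theta_0^{-2d})\|U_2\|^2$$
for $\theta\ge\theta_0$ and $\|U_1\|\le1$. If $\theta_0$ was chosen large enough, the local minimizer persists with $U_2=0$. ∎

Case (b), with $\gamma=1$, includes $[\kappa-\langle y\rangle]_+^2$, the smoothed form of the quadratic profile of [1]. Additional latent coordinates do not repair that profile in (4.1).

## 6. The Riesz hinge regularizer

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. From now on,
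$$p=2d-\tfrac32,\qquad q=p+2=2d+\tfrac12,\qquad f(y)=\chi(|y|^2/\kappa^2)\,\langle y\rangle^{-p}.\tag{6.1}$$
This profile is smooth, and it vanishes once a chord reaches the margin.

**Lemma 6.1 (Superharmonicity near collapse).** *If $k\ge2d+1$, then for all $y\in\mathbb R^k$ and $\sigma\in(0,1]$,*
$$|\nabla f(y)|\le C\langle y\rangle^{1-q},\qquad \Delta f(y)\le C-\tfrac14\langle y\rangle^{-q}.$$

*Proof.* For $|y|<\kappa/2$ we have $\nabla f=-p\,y\langle y\rangle^{-q}$ and
$$\Delta f=-pk\langle y\rangle^{-q}+pq|y|^2\langle y\rangle^{-q-2}\le-p(k-q)\langle y\rangle^{-q}.$$
Both $p$ and $k-q$ are at least $\frac12$. For $|y|\ge\kappa/2$, the first two derivatives of $f$ and the function $\langle y\rangle^{-q}$ are bounded uniformly in $\sigma$. Finally, $\nabla f=0$ for $|y|\ge\kappa$. ∎

The next lemma keeps the observation dimension out of the constants.

**Lemma 6.2 (A subspace that detects every chord).** *There is a subspace $V\subset\mathbb R^{d_x}$ with $\dim V\le C$ whose orthogonal projection satisfies $|P_V\xi|^2\ge\frac34$ for every $\xi=(x-x')/|x-x'|$ with distinct $x,x'\in H(S)$.*

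*Proof.* Let $V$ be spanned by the ranges of $DH$ at the points of a minimal $c_H/(2B)$-net of $S$. Then $|(\mathrm{Id}-P_V)DH|\le c_H/2$ on $S$. Integration along a segment gives $|(\mathrm{Id}-P_V)\xi|\le\frac12$. ∎

## 7. Finite-sample coercivity and semiconjugacy at stable points

The hypotheses enter the proof as follows.

| Hypothesis | Use |
|---|---|
| A1 | Gives the chord estimate and an exact smooth transition |
| A2 | Places enough samples in every small ball |
| Small gradient in $U$ | Bounds $\|U\|$ by a sublinear power of a negative moment |
| Hessian bounded below in $U$ | Bounds that moment linearly in $\Vert U\Vert$ |
| Approximate convex fit of $F$ | Bounds the empirical residual |

### 7.1. Exact transitions and a concrete convex class

For $B_1\ge1$, let $\mathcal T(B_1)$ be the set of maps $F_0:\mathbb R^{k+d_a}\to\mathbb R^k$ supported in $[-B_1,B_1]^{k+d_a}$ with $\|F_0\|_{1,1}\le B_1$. Define
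$$\beta(\mathcal F,B_1)=\sup_{F_0\in\mathcal T(B_1)}\ \inf_{F\in\mathcal F}\ \sup|F-F_0|^2.$$

We use Whitney's extension theorem in the following form [19, Ch. VI, Theorem 4]. Suppose that values $g_z$ and linear maps $L_z$ are given on a closed subset of a Euclidean space, and that
$$|g_z|,|L_z|\le K,\qquad|L_{z'}-L_z|\le K|z'-z|,\qquad|g_{z'}-g_z-L_z(z'-z)|\le K|z'-z|^2.$$
Then $g$ extends to the whole space with $\|g\|_{1,1}\le CK$, where $C$ depends only on the dimensions.

**Lemma 7.1 (Exact transition for a faithful encoder).** *If $\|\psi\|_{1,1}\le\Lambda$ and $\operatorname{co}(\psi)\ge c_*>0$, then some $F_\psi\in\mathcal T(B_1)$ satisfies $F_\psi(\psi(s),a)=\psi(G(s,a))$ on $M$. The constant $B_1$ depends only on $\Lambda$, $c_*$ and the structural data.*

*Proof.* Constants in this proof may depend on $\Lambda$ and $c_*$. Put $\Psi(s,a)=(\psi(s),a)$ and $g=\psi\circ G$. Since $\operatorname{co}(\Psi)\ge\min\{c_*,1\}$, the least singular value of $D\Psi$ has the same lower bound. The left inverse $D\Psi^+=(D\Psi^\top D\Psi)^{-1}D\Psi^\top$ is therefore bounded and Lipschitz on $M$.

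At $\Psi(y)$ prescribe the value $g(y)$ and the linear map $L_y=Dg(y)D\Psi(y)^+$. Then $L_yD\Psi(y)=Dg(y)$, so Taylor's formula gives
$$|g(y')-g(y)-L_y(\Psi(y')-\Psi(y))|\le C|y'-y|^2\le C|\Psi(y')-\Psi(y)|^2.$$
Also $|L_{y'}-L_y|\le C|\Psi(y')-\Psi(y)|$. Extend by Whitney's theorem, and multiply by a fixed smooth cutoff equal to $1$ on $B_\Lambda(0)\times A$. ∎

**Proposition 7.2 (Spline transitions).** *For each $h\in(0,1]$ there is a polytope $\mathcal F_h$ of cubic splines, with at most $C(B_1/h)^{k+d_a}$ coefficients, such that*
$$\beta(\mathcal F_h,B_1)\le CB_1^2h^4.$$
*Every $F\in\mathcal F_h$ satisfies $\|F\|_{1,1}\le CB_1$ and $\operatorname{Lip}(D^2F)\le CB_1/h$.*

*Proof.* Let $\mathsf b$ be the centered tensor-product cubic B-spline. Take the maps $F(y)=\sum_jc_j\mathsf b(y/h-j)$, where $j$ runs over the integer lattice and $c_j=0$ unless $hj\in[-B_1,B_1]^{k+d_a}$. Require every component of every finite difference of $(c_j)$ of order $r\in\{0,1,2\}$ to have absolute value at most $B_1h^r$.

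A partial derivative of $F$ of order $r\le3$ is, almost everywhere, a convex combination of $r$th differences divided by $h^r$. Third differences are at most $2B_1h^2$. This gives the derivative bounds.

For $F_0\in\mathcal T(B_1)$, the coefficients $c_j=F_0(hj)$ are admissible. The basis functions are nonnegative, reproduce affine maps and have supports of diameter at most $Ch$. Taylor's formula gives $|F-F_0|\le CB_1h^2$. ∎

### 7.2. Statistical control independent of capacity

Let $\mu_n$ be the empirical measure of the pairs $(s_i,a_i)$. For $\delta\in(0,1)$ and a large structural constant $C_0$, put
$$r_n=\Big(\frac{C_0\log(2n/\delta)}n\Big)^{1/m}.$$

**Lemma 7.3 (Occupancy).** *With probability at least $1-\delta$,*
$$\mu_n(B_r(y))\ge cr^m\qquad\text{for all }y\in M,\ r_n\le r\le1.\tag{7.1}$$
*The same holds on any compact metric space whose sampling law satisfies the lower bound in A2, with the corresponding exponent.*

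*Proof.* For each dyadic $t\in[r_n/4,1/2]$, choose a maximal set with mutual distances greater than $t$. It has at most $\mu_0^{-1}(2/t)^m$ points. Consider the balls of radius $t$ about these points. Over all scales there are at most $Cr_n^{-m}\le n$ of them, if $C_0$ is large.

By Chernoff's inequality, each ball has empirical mass below $\mu_0t^m/2$ with probability at most $e^{-n\mu_0t^m/8}\le\delta/(2n)$. Take a union bound. Every ball in (7.1) contains one of these balls with $r/4<t\le r/2$. ∎

**Lemma 7.4 (Second-order sampling inequality).** *On the event (7.1), every $R:M\to\mathbb R^k$ with $\|R\|_{1,1}\le\Lambda$, where $\Lambda\ge1$, satisfies*
$$\sup_M|R|\le C\Lambda\big(r_n^2+e^{2/(m+4)}\big),\qquad e=\int|R|^2\,d\mu_n.$$

*Proof.* Fix a ball $B_b(y_c)\subset M$ with $b\le1$. Put $\vartheta=b/(4\sqrt m)$ and $t=\max\{r_n/\vartheta,\ e^{1/(m+4)}\}$. If $t>1$, the claim follows from $|R|\le\Lambda$.

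Otherwise fix $y\in M$. By convexity, the points $u_0=y+t(y_c-y)$ and $u_l=u_0+tb\,e_l$, $1\le l\le m$, lie in $M$. By (7.1), each ball $B_{\vartheta t}(u_l)$ contains a sample point $y_l$ with $|R(y_l)|^2\le Ct^{-m}e$.

The matrix with columns $y_l-y_0$ differs from $tb\,\mathrm{Id}$ by at most $2\vartheta t\sqrt m=tb/2$ in norm. Since $|y_l-y|\le Ct$, we can write
$$y=\sum_{l=0}^m\alpha_ly_l,\qquad\sum_l\alpha_l=1,\qquad\sum_l|\alpha_l|\le C.$$
In the Taylor expansion of $\sum_l\alpha_lR(y_l)$ about $y$, the linear terms cancel. Hence
$$|R(y)|\le C\Lambda t^2+Ct^{-m/2}\sqrt e\le C\Lambda t^2.\qquad∎$$

### 7.3. Principal representation theorem

**Definition (Stable model).** A model $(\Phi^0,U,F)$ is *$\varepsilon$-stable* if
$$\|\nabla_UJ\|\le\lambda,\qquad\nabla_U^2J\succeq-\lambda\,\mathrm{Id},\qquad\widehat E(\Phi,F)\le\inf_{F'\in\mathcal F}\widehat E(\Phi,F')+\varepsilon.\tag{7.2}$$

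The last condition concerns a convex least-squares problem with the encoder fixed. Thus every local minimizer and every second-order stationary point of $J$ is $0$-stable. No optimality is required of the trunk, and the tolerances in $U$ do not shrink with $n$.

**Theorem 7.5 (Non-collapse and semiconjugacy at every stable point).** *Assume A1, A2 and $k\ge2d+1$, and use the objective (4.1) with the profile (6.1). There are positive structural constants $c_*,\Lambda,\sigma_0,B_1,C$ with the following property. Suppose that*
$$\sigma\le\sigma_0,\qquad r_n\le\sigma^2,\qquad\lambda\ge12\max\{B,B_\Phi,B_F\}^4,$$
*and put $\beta=\beta(\mathcal F,B_1)$. With probability at least $1-\delta$, simultaneously for all $\varepsilon\ge0$, every $\varepsilon$-stable model satisfies*
$$c_*|s-s'|\le|\psi(s)-\psi(s')|\le\Lambda|s-s'|\qquad(s,s'\in S)\tag{7.3}$$
*and*
$$\eta\le CB_F\bigg[\Big(\frac{\log(2n/\delta)}n\Big)^{2/m}+(\beta+\varepsilon)^{2/(m+4)}\bigg].\tag{7.4}$$

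*Proof.* Work on the event (7.1), on which the sample is $\sigma$-fine. The rest of the proof is deterministic. Fix an $\varepsilon$-stable model and set
$$I=\mathbb E_w\langle Y_\Phi\rangle^{-q}<\infty.$$

*Step 1: the prediction term.* Let $\bar B=\max\{B,B_\Phi,B_F\}$ and $R_i=R(s_i,a_i)$. Write $\partial_X$ for differentiation with respect to $U$ in a direction $X$ with $\|X\|=1$. Then
$$\partial_XR_i=Xx_i'-D_zF\,Xx_i,\qquad\partial_X^2R_i=-D_z^2F[Xx_i,Xx_i].$$
Since $|x_i|,|x_i'|\le B$,
$$|R_i|\le2\bar B(1+\|U\|),\qquad|\partial_XR_i|\le2\bar B^2,\qquad|\partial_X^2R_i|\le\bar B^3.$$
It follows that
$$|\partial_X\widehat E|,\ |\partial_X^2\widehat E|\le12\bar B^4(1+\|U\|)\le\lambda(1+\|U\|).\tag{7.5}$$

*Step 2: the gradient condition.* With $\xi=(x-x')/|x-x'|$, we have $Y_\Phi=Y_{\Phi^0}+U\xi$. Thus $\nabla_U\widehat N=\mathbb E_w[\nabla f(Y_\Phi)\xi^\top]$. Lemma 6.1 and Jensen's inequality give $\|\nabla_U\widehat N\|\le CI^{1-1/q}$. Now
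$$2\lambda U=\nabla_UJ-\nabla_U\widehat E-\lambda\nabla_U\widehat N,$$
so (7.2) and (7.5) yield
$$\|U\|\le2+CI^{1-1/q}.\tag{7.6}$$

*Step 3: the Hessian condition.* Let $(v_l)$ be an orthonormal basis of the space $V$ in Lemma 6.2. Consider the $\nu=k\dim V\le C$ unit directions $X_{jl}=e_jv_l^\top$. By Lemmas 6.1 and 6.2,
$$\sum_{j,l}\partial_{X_{jl}}^2\widehat N=\mathbb E_w\big[\Delta f(Y_\Phi)\,|P_V\xi|^2\big]\le C-\tfrac3{16}I.$$
Sum the Hessian condition over these directions, use (7.5), and divide by $\lambda$:
$$-\nu\le\nu(1+\|U\|)+C-\tfrac3{16}I+2\nu.$$
Hence $I\le C(1+\|U\|)$. Together with (7.6), this gives $I\le C(1+I^{1-1/q})$. Since $I$ is finite, there is a structural constant $K\ge1$ such that
$$I\le K,\qquad\|U\|\le K.$$
In particular $\|\psi\|_{1,1}\le\Lambda:=B_\Phi+BK$, which gives the upper bound in (7.3).

*Step 4: non-collapse.* Suppose that $\operatorname{co}(\psi)\le t$ for some $t\in[C_1\sigma,1]$. By Lemma 4.1 and $\sigma\le t$, we have $\langle Y_\Phi\rangle\le Ct$ on a set of weight at least $ct^{2d}$. Therefore
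$$K\ge I\ge c_3t^{2d-q}=c_3t^{-1/2}$$
for a structural $c_3>0$. Define
$$c_*=\min\Big\{1,\Big(\frac{c_3}{2K}\Big)^2\Big\},\qquad\sigma_0=\frac{c_*}{C_1}.$$
The value $t=c_*$ lies in $[C_1\sigma,1]$ and violates the last inequality. Thus $\operatorname{co}(\psi)>c_*$.

*Step 5: semiconjugacy.* Let $B_1$ be the constant of Lemma 7.1 for $\Lambda$ and $c_*$. Comparison with $F_\psi$ gives $\inf_{F'\in\mathcal F}\widehat E(\Phi,F')\le\beta$. Hence $\widehat E(\Phi,F)\le\beta+\varepsilon$. The chain rule gives $\|R\|_{1,1}\le CB_F$, and Lemma 7.4 proves (7.4). ∎

The constants can be chosen in order. The number $B_1$ does not depend on $\mathcal F$, Proposition 7.2 then supplies $B_F=CB_1$ for every mesh, and $\lambda$ is chosen last. Taking $h^4+\varepsilon\le r_n^{m+4}$ gives $\eta\le Cr_n^2$.

A standard second-order descent argument (compare [20]) shows that stable models can be found.

**Corollary 7.6 (Descent from every initialization).** *In Theorem 7.5 take $\mathcal F=\mathcal F_h$. From any model with objective value $J_0$, an $\varepsilon$-stable model is reached after at most $3\Gamma^2J_0/\lambda$ steps in $U$, alternated with convex fits of $F$, where*
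$$\Gamma=C\big(\sigma^{-p-3}+(1+\sqrt{J_0})/h\big).$$

*Proof.* While $J\le J_0$, we have $\|U\|\le\sqrt{J_0}$. Within distance $1$ of this ball, $\nabla_UJ$ and $\nabla_U^2J$ are $\lambda\Gamma$-Lipschitz in $U$, by (6.1) and Proposition 7.2. We may assume $\Gamma\ge1$.

Fit $F$ to tolerance $\varepsilon$ without increasing $J$, and stop if (7.2) holds. If the gradient condition fails, move $U$ a distance $1/\Gamma$ against the gradient. This lowers $J$ by at least $\lambda/(2\Gamma)$. Otherwise move the same distance along a Hessian eigenvector with eigenvalue below $-\lambda$, oriented so that the slope is nonpositive. This lowers $J$ by at least $\lambda/(2\Gamma^2)-\lambda/(6\Gamma^2)$. Repeat. Every step gains at least $\lambda/(3\Gamma^2)$, and $J\ge0$. ∎

For fixed structural data, $\sigma$ and $J_0$, the rate $r_n^2$ is therefore reached in polynomially many steps.

### 7.4. The optimal rate for the original objective

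Under approximate global minimization, neither a skip connection nor additional latent coordinates are needed. The hinge of [1] is
$$\widehat N_{\rm met}=\frac1n\sum_{j=1}^n\big[\kappa-|D\psi(u_j)v_j|\big]_+^2+\frac1n\sum_{j=1}^n\big[\alpha-|\psi(\zeta_j)-\psi(\zeta_j')|\big]_+^2.$$
The two additional samples are i.i.d. from lower Ahlfors regular laws on $S\times\mathbb S^{d-1}$ and on $\{(s,s')\in S^2:|s-s'|\ge\rho\}$. As in [1], we require $\rho\operatorname{Lip}(D\psi)\le\kappa/4$ throughout the class when this hinge is used.

**Theorem 7.7 (Approximate minimizers).** *Assume A1 and A2, and let $k\ge d$. Let $\mathcal A$ be any class of pairs $(\Phi,F)$ such that $\|\psi\|_{1,1}\le B_\Phi$, the range of $\psi$ lies in a convex set $K_Z$, and $\|F\|_{1,1}\le B_F$ on $K_Z\times A$. Choose one of the following penalties and constants:*

*(a) $\mathcal N=\widehat N_{\rm met}$ and $c_*=\min\{\kappa/4,\ \alpha/(2\operatorname{diam}S)\}$;*

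*(b) $\mathcal N=\widehat N$, with a fixed sufficiently small $\sigma$, and $c_*=c_H\kappa/4$.*

*Suppose that some pair in $\mathcal A$ has $\sup|R|^2\le\beta$ and zero penalty for every sample. There is a constant $C$, which may also depend on the parameters and sampling laws of the penalty, with the following property. If*
$$n\ge C\log(2/\delta),\qquad\lambda>C(\beta+\varepsilon),$$
*then with probability at least $1-\delta$ every $\varepsilon$-approximate minimizer of $\widehat E+\lambda\mathcal N$ over $\mathcal A$ satisfies $\operatorname{co}(\psi)\ge c_*$ and (7.4).*

*Proof.* Apply Lemma 7.3, with $\delta/3$, to each sample used. Comparison with the given pair yields
$$\widehat E\le\beta+\varepsilon,\qquad\mathcal N\le(\beta+\varepsilon)/\lambda<1/C.$$
Lemma 7.4 gives (7.4).

In case (a), suppose that $|D\psi(s)v|<\kappa/2$ at some $(s,v)$. This function is uniformly Lipschitz, so it is below $3\kappa/4$ on a ball of fixed radius. For large $C$, that ball contains a fixed fraction of the sample. Then $\mathcal N\ge c$, a contradiction for large $C$. The same argument gives $|\psi(s)-\psi(s')|\ge\alpha/2$ whenever $|s-s'|\ge\rho$. For shorter chords, Taylor's formula gives $|\psi(s)-\psi(s')|\ge(\kappa/2-\kappa/8)|s-s'|$.

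In case (b), the sample is $\sigma$-fine. If $\operatorname{co}(\psi)<c_H\kappa/4$, Lemma 4.1 with a small fixed $t$ gives $w\{|Y_\Phi|\le\kappa/2\}\ge c$. Again $\mathcal N\ge c$, a contradiction. ∎

Under the hypotheses of [1], the proof of its proposition on margin-clearing competitors supplies the pair required in (a), with $\sup|R|^2\le\beta(W)$ at capacity $W$. Thus (a) improves (1.1) for the same objective, the same classes and the same $c_*$. The encoders of those pairs converge in $C^1(S)$ to a bi-Lipschitz map $\psi_0$. For large $W$ they also serve in (b), provided that $\kappa<\operatorname{co}(\psi_0)/B$.

**Remark 7.8 (Nonconvex action sets).** In Theorem 7.7, convexity of $A$ is needed only for (7.4). For the action sets allowed in [1], $R$ is still uniformly Lipschitz. One sample point in $B_t(y)$ gives $|R(y)|\le C(t+t^{-m/2}\sqrt e)$ for $r_n\le t\le1$. Hence $\eta\lesssim r_n+(\beta+\varepsilon)^{1/(m+2)}$, which still improves (1.1).

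### 7.5. Sharpness of the dimension and the exponents

The profile (6.1) satisfies Proposition 5.1(a) with $\gamma=p$. Theorem 7.5 is therefore false for $k=2d$. The next result shows that its rates are optimal, even when the states are observed.

**Proposition 7.9 (Lower bounds).** *Let $S=[-1,1]^d$, $A=[-1,1]^{d_a}$ with $d_a\ge1$, and $H=\mathrm{id}$. Let $\mu$ be uniform. There are $B,c>0$ such that the following hold for all large $n$, with all systems satisfying $\|G\|_{1,1}\le B$.*

*(i) For every rule producing $(\Phi,F)$, there is a system on which, with probability at least $1/3$,*
$$\eta\ge c\operatorname{co}(\psi)(\log n/n)^{2/m}.$$

*(ii) Take horizon one, zero stage cost and terminal cost $g(s)=-s\cdot e_1$. For every rule producing a policy, there is a system on which, with probability at least $1/3$, the regret from some initial state is at least $c(\log n/n)^{2/m}$.*

*Moreover, the exponent $2/(m+4)$ of $\varepsilon$ cannot be increased in Theorem 7.5 or Theorem 7.7.*

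*Proof.* Let $\chi_0$ be smooth and supported in the open unit ball of $\mathbb R^m$, with $0\le\chi_0\le\chi_0(0)=1$. Put $h=(c_1\log n/n)^{1/m}$ and $a^\pm=\pm e_1/2$. Choose $N\ge ch^{-d}$ points $u_j\in[-\frac12,\frac12]^d$ with mutual distances greater than $2h$. For $\omega\in\{+,-\}^N$ define
$$G_\omega(y)=h^2\sum_j\chi_0\Big(\frac{y-(u_j,a^{\omega_j})}h\Big)e_1.$$
The bumps have disjoint supports, so these maps take values in $S$ and have uniformly bounded $C^{1,1}$ norms.

Call $j$ *empty* if neither ball $B_h((u_j,a^\pm))$ contains a sample. The union of the two balls has mass $\pi_n\asymp h^m$. Choose $c_1$ so small that $(1-\pi_n)^n\ge n^{-d/(2m)}$. The expected number of empty indices then tends to infinity. Their indicators are negatively correlated, since $(1-2\pi_n)^n\le(1-\pi_n)^{2n}$. By Chebyshev's inequality, an empty index exists with probability tending to one.

Draw $\omega$ uniformly, let $j$ be the first empty index, and obtain $\omega'$ by flipping $\omega_j$. The two systems generate the same data. For any fixed internal randomness, the rule therefore gives the same output for both.

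The systems differ by $h^2$ at $(u_j,a^+)$, so their two defects sum to at least $\operatorname{co}(\psi)h^2$. Also, the action chosen at $u_j$ misses the bump of at least one system, and has regret $h^2$ there. Each of the two claimed events thus has probability at least $\frac12-o(1)$ on average over $\omega$. This proves (i) and (ii).

For the last assertion take $G\equiv0$. In Theorem 7.5, use trunk zero and a minimizer $U$ of $\widehat N+\|U\|^2$. With $F=0$ this model is $0$-stable, so $\operatorname{co}(\psi)\ge c_*$. In Theorem 7.7, use a linear embedding with zero penalty.

Let $F_t=t^2\chi_1(\cdot/t)e_1$, where $\chi_1$ is a bump on $\mathbb R^{k+d_a}$ of the same kind. For $t\le1$ these maps lie in one convex class with a fixed $C^{1,1}$ budget. The model with transition $F_t$ has $\eta=t^2$. By Markov's inequality, with probability at least $3/4$,
$$\widehat E\le t^4\mu_n(B_{Ct}(0))\le Ct^{m+4}=:\varepsilon.$$
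The first two derivatives of $\widehat E$ in $U$ are $O(t^2)$. For small $t$ the model is therefore $\varepsilon$-stable in the first setting and $\varepsilon$-optimal in the second. Its defect is $c\,\varepsilon^{2/(m+4)}$, however large $n$ is. ∎

## 8. Deterministic planning from a stable model

We now apply the transfer argument of [1]. Let the stage cost $\ell(\cdot,a)$ be $L_\ell$-Lipschitz for every $a$, and let the terminal cost $g$ be $L_g$-Lipschitz. Define latent costs by
$$\widetilde\ell(z,a)=\min_{s\in S}\Big\{\ell(s,a)+\frac{L_\ell}{c_*}|z-\psi(s)|\Big\},\qquad\widetilde g(z)=\min_{s\in S}\Big\{g(s)+\frac{L_g}{c_*}|z-\psi(s)|\Big\}.$$
Let $L_F\le B_F$ be a Lipschitz constant of $F$ in $z$, and put $Q_t=\sum_{j=0}^{t-1}L_F^j$.

**Corollary 8.1 (Planning regret).** *Take any model covered by Theorem 7.5 or Theorem 7.7. For every initial state and horizon $T$, an action sequence that is $\xi_{\rm plan}$-optimal for the latent problem has true regret at most*
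$$\frac{2\eta}{c_*}\Big(L_\ell\sum_{t=0}^{T-1}Q_t+L_gQ_T\Big)+\xi_{\rm plan},$$
*where $\eta$ satisfies (7.4).*

*Proof.* The latent costs have Lipschitz constants $L_\ell/c_*$ and $L_g/c_*$ in $z$. Since $\operatorname{co}(\psi)\ge c_*$, they agree with the physical costs on $\psi(S)$. For a common action sequence and $z_0=\psi(s_0)$,
$$|z_{t+1}-\psi(s_{t+1})|\le L_F|z_t-\psi(s_t)|+\eta.$$
Hence $|z_t-\psi(s_t)|\le\eta Q_t$. Sum the resulting cost differences, once for the selected sequence and once for an arbitrary competitor. ∎

At fixed horizon, the statistical part of the regret is $O((\log n/n)^{2/m})$, uniformly over initial states. By Proposition 7.9(ii), this is optimal already at horizon one.

## 9. Discussion: scope, constants, and open questions

Theorem 7.5 changes the training problem of [1]. It uses a Riesz profile, a penalized skip connection in place of a prescribed latent range, and a transition class that approximates a whole smoothness ball. It makes no approximation assumption on the encoder. Theorem 7.7(a) is the statement for the unchanged problem.

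The state dimension must be known. The constants $c_*$ and $\sigma_0$ have not been optimized and may deteriorate quickly with $d$, and we report no experiments. As in [1], the observation must be a bi-Lipschitz function of the state. This is what allows observed distances to replace geometric supervision.

Steps 1–4 of the main proof use nothing about the next observations except $|x_i'|\le B$. Non-collapse therefore also holds for stochastic transitions within $S$. A corresponding guarantee for the latent transition law remains open, as does the behavior of stable points for small $\lambda$.

## 10. Conclusion

With $2d+1$ latent coordinates, a Riesz hinge on observed chords makes every stable model bi-Lipschitz. Local descent and convex fitting then give uniform semiconjugacy and planning guarantees at the minimax rate, using observed transitions alone. Approximate minimizers of the original metric-hinge objective attain the same rate.
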